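\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\dt}{\mathrm{d}t}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\fb}{\mathsf{u}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\title[Commutation for symplectic Galerkin integrators]{A short proof of the commutation property for symplectic Galerkin integrators in optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
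\begin{abstract}
Campos, Ober-Bl\"obaum and Tr\'elat proved that discretization and dualization commute when a mechanical optimal control problem, with free final state and inactive control constraints, is discretized by a symplectic Galerkin integrator. We give a short proof, which needs only continuously differentiable data and nonzero quadrature weights. The integrator differentiates positions with a matrix $D$ and momenta with $-D^\top$, and dualization exchanges the two. We also examine the other main statement of their article, on the convergence of discrete minimizers. A one-dimensional example shows that it is false as stated. We prove a corrected version for Lipschitz control-affine systems, whose main additional hypotheses are convexity of the cost in the control and, for the symplectic Galerkin scheme, strong monotonicity of the velocity in the momentum.
\end{abstract}
\maketitle

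\section{Introduction}\label{sec:intro}
An optimal control problem can be reduced to finitely many equations in two ways. A direct method discretizes the dynamics and the cost, and then writes the Karush-Kuhn-Tucker (KKT) conditions of the resulting nonlinear program. An indirect method writes the conditions of the Pontryagin principle, and then applies an integrator to them. Discretization and dualization are said to commute if the two routes end in the same equations.

This depends on the integrator. Hager \cite{Ha00} showed that the KKT conditions of a Runge-Kutta discretization integrate the costate by a second, generally different, Runge-Kutta method, and the two methods form a symplectic pair \cite{BL06}. Sanz-Serna \cite{SS16} explained this by the conservation of quadratic invariants. His approach has been extended to differential-algebraic equations \cite{TL22}, and to evolution equations and general one-step methods \cite{TSL24}, for which a companion method for the costate is constructed. For mechanical systems one may ask that the companion be the original method. Ober-Bl\"obaum, Junge and Marsden \cite{OJM11} proved this for symplectic partitioned Runge-Kutta (spRK) methods; see \cite{KLMOS25} for related results on a family of low order variational integrators.

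Campos, Ober-Bl\"obaum and Tr\'elat \cite[Theorem~5.2]{COT15} proved it for symplectic Galerkin (sG) methods, which in general are not spRK methods. Theirs is the only proof for these methods that we know of. It derives eight families of KKT equations in components, transforms the multipliers, introduces and matches left and right costates, and uses the relations between two tables of coefficients to recognize the scheme. A separate proposition then reverses these steps.

The present note does two things.
\begin{enumerate}
\item It gives a shorter proof of the commutation theorem (Theorem~\ref{th:commutation}). As in \cite{COT15}, the final state is free and the control constraints are inactive; beyond that we need only $C^1$ data and nonzero weights. The whole sG scheme is expressed by one matrix $D$, the derivative of a piecewise polynomial with its jumps included. Up to end terms, the Lagrangian of the nonlinear program is then
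\[
\text{(quadrature of the Pontryagin Hamiltonian)}-\blam\cdot DQ+\bp\cdot D\chi ,
\]
where $(Q,\bp)$ is the state and $(\chi,\blam)$ the costate. The two pairs enter in the same way up to sign, so they obey the same scheme. The entries of $D$ play no part in the dualization, and there is no converse to prove.
\item It explains why we offer no proof of the other main statement of that article, the convergence theorem \cite[Theorem~4.1]{COT15}, as it stands: there is a counterexample (Example~\ref{ex:counter}). Under stronger hypotheses, including convexity of the cost in the control, we prove a replacement (Theorem~\ref{th:conv}).
\end{enumerate}

The ideas behind the first item have precedents. That Galerkin time discretizations commute with optimization, by transposition of a bilinear form, is familiar in parabolic control \cite{BMV07}, and the same mechanism gives the dual consistency of summation-by-parts methods \cite{BZ15}. Galerkin variational integrators are written in phase space in \cite{LZ11}, and as time finite elements with numerical fluxes in \cite{Ta18}. Our identity \eqref{eq:transpose} is the counterpart of the product rule in \cite[Lemma~2.5]{SS16}. What we add is a form of the sG scheme in which the transposition accounts for all its equations and multipliers, including those at the nodes and at the ends.

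Sections~\ref{sec:ocp} and~\ref{sec:discrete} introduce the continuous and the discrete problem. Section~\ref{sec:commutation} proves the commutation property. Section~\ref{sec:conv}, which that proof does not use, deals with convergence, and Section~\ref{sec:conclusion} concludes.

\section{The mechanical optimal control problem}\label{sec:ocp}
Consider a regular Lagrangian $L(q,\dot q)$, with $q\in\bbR^n$, and a force $F(q,\dot q,u)$ depending on a control $u$ in a closed convex set $\calU\subset\bbR^m$. Let $\dot q=f(q,p)$ be the inverse of the Legendre transform $p=\partial L/\partial\dot q$, and let $g(q,p,u)$ be $\partial L/\partial q+F$ evaluated at that velocity.

\begin{problem}[Optimal control problem]\label{prob:ocp}
Minimize over $u\colon[0,T]\to\calU$ the cost
\[
J(u)=\int_0^TC(q,p,u)\,\dt+\Phi(q(T),p(T))
\]
subject to
\begin{equation}\label{eq:state}
\dot q=f(q,p),\qquad \dot p=g(q,p,u),\qquad (q(0),p(0))=(q^0,p^0).
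\end{equation}
\end{problem}

Throughout, $f$, $g$, $C$ and $\Phi$ are continuously differentiable. With $\calH=C+\lambda\cdot f+\psi\cdot g$, the Pontryagin conditions for a control in the interior of $\calU$ are \eqref{eq:state} and
\begin{subequations}\label{eq:pmp}
\begin{gather}
\dot\psi=-\nabla_p\calH,\qquad \dot\lambda=-\nabla_q\calH,\qquad \psi(T)=\nabla_p\Phi,\qquad \lambda(T)=\nabla_q\Phi,\label{eq:adjoint}\\
\nabla_u\calH=0,\label{eq:stationary}
\end{gather}
\end{subequations}
where the gradient of $\Phi$ is taken at the final state. Under the Legendre condition $\partial^2\calH/\partial u^2>0$, the implicit function theorem solves \eqref{eq:stationary} locally by a feedback $u=\fb(q,p,\lambda,\psi)$. Inserting $\fb$ in \eqref{eq:state} and \eqref{eq:adjoint} gives the \emph{state-adjoint boundary value problem}.

\section{Discretization}\label{sec:discrete}
\subsection{The symplectic Galerkin scheme}
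Let $h=T/N$ and $t_k=kh$. Fix $s\ge2$ points $0\le c_1<\dots<c_s\le1$, with Lagrange polynomials $l^1,\dots,l^s$, and put
\[
b_j=\int_0^1l^j(\tau)\,\mathrm d\tau,\qquad a_{ij}=\dot l^j(c_i),\qquad \alpha^j=l^j(0),\qquad \beta^j=l^j(1).
\]
We assume that no $b_j$ vanishes. The unknowns are macro-nodes $(q_k,p_k)$, $0\le k\le N$, and stages $(Q_i^k,P_i^k,U_i^k)$, $0\le k<N$, $1\le i\le s$. In discrete formulas, $Q$, $P$, $U$ denote the whole arrays of stages, and a function such as $f$ stands for the array $(f_i^k)$ of its values at the stages.

Let $\calQ$ be the piecewise polynomial given by $\calQ(t_k+\tau h)=\sum_jl^j(\tau)Q_j^k$ for $0<\tau<1$, and \emph{extended by zero} outside $[0,T]$. Thus $\calQ(t_k^+)=\sum_j\alpha^jQ_j^k$ and $\calQ(t_{k+1}^-)=\sum_j\beta^jQ_j^k$. The sG scheme is
\begin{subequations}\label{eq:sG}
\begin{gather}
q_k=\calQ(t_k^+),\qquad q_{k+1}=\calQ(t_{k+1}^-),\qquad f_i^k=\dot Q_i^k:=\frac1h\sum_ja_{ij}Q_j^k,\label{eq:sG:q}\\
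g_i^k=\dot P_i^k:=\frac1{hb_i}\Big(\beta^ip_{k+1}-\alpha^ip_k-\sum_jb_ja_{ji}P_j^k\Big).\label{eq:sG:p}
\end{gather}
\end{subequations}
This is the definition in \cite[Section~3.3]{COT15}, where $-b_ja_{ji}/b_i$ is called $\bar a_{ij}$.

\begin{problem}[Discrete optimal control problem]\label{prob:docp}
Minimize
\[
J_d=\sum_{k,i}hb_i\,C_i^k+\Phi(q_N,p_N)
\]
subject to \eqref{eq:sG}, $(q_0,p_0)=(q^0,p^0)$ and $U_i^k\in\calU$.
\end{problem}

\subsection{One matrix and its transpose}
Let $W$ be the diagonal matrix that multiplies the stage $(k,i)$ by $hb_i$, and let $[\calQ]_k=\calQ(t_k^+)-\calQ(t_k^-)$. Define
\begin{equation}\label{eq:D}
DQ:=\big([\calQ]_0,\dots,[\calQ]_N;\,W\dot Q\big),\qquad \bp:=(p_0,\dots,p_N;\,P).
\end{equation}
So $DQ$ is the distributional derivative of $\calQ$, with its regular part replaced by quadrature.

\begin{lemma}\label{lem:matrix}
For arbitrary stage arrays $f$ and $g$, the scheme \eqref{eq:sG} is equivalent to
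\begin{equation}\label{eq:matrix}
DQ=(q_0,0,\dots,0,-q_N;\,Wf),\qquad -D^\top\bp=Wg,
\end{equation}
the interior macro-nodes being given by $q_k=\calQ(t_k^-)$.
\end{lemma}

\begin{proof}
The first equation says that $\calQ$ starts at $q_0$, has no interior jump, ends at $q_N$ and satisfies $\dot Q=f$. This is \eqref{eq:sG:q}. The coefficient of $Q_i^k$ in $\bp\cdot DQ$ is $\alpha^ip_k-\beta^ip_{k+1}+\sum_jb_ja_{ji}P_j^k$, that is,
\begin{equation}\label{eq:transpose}
-D^\top\bp=W\dot P .
\end{equation}
Hence the second equation is \eqref{eq:sG:p}.
\end{proof}

\section{The commutation property}\label{sec:commutation}
We first describe the two systems to be compared. In this section all discrete controls lie in the interior of $\calU$, as in \cite[Section~5]{COT15}.

On the direct route, attaching a multiplier to each equality constraint of Problem~\ref{prob:docp} gives
\begin{equation}\label{eq:Ld}
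\begin{split}
\calL_d={}&J_d-\lambda_0\cdot(q_0-q^0)-\psi_0\cdot(p_0-p^0)+\Gamma\cdot W(f-\dot Q)+\chi\cdot W(g-\dot P)\\
&+\sum_{k=0}^{N-1}\Big[\mu_k\cdot\big(q_k-\calQ(t_k^+)\big)-\lambda_{k+1}\cdot\big(q_{k+1}-\calQ(t_{k+1}^-)\big)\Big].
\end{split}
\end{equation}
This is the Lagrangian of \cite{COT15}, whose stage multipliers are $\Lambda_i^k=b_i\Gamma_i^k$ and $\Psi_i^k=b_i\chi_i^k$. A \emph{KKT point} is a feasible point together with multipliers for which the gradient of $\calL_d$ in the states and controls vanishes.

On the indirect route, $\psi$ is treated as a position, with stages $\chi$, and $\lambda$ as a momentum, with stages $\Gamma$. The \emph{sG discretization} of \eqref{eq:state}--\eqref{eq:pmp} thus consists of the equations \eqref{eq:sG}, their copy under the substitution
\begin{equation}\label{eq:subst}
(q,Q,f;\ p,P,g)\longmapsto(\psi,\chi,-\nabla_p\calH;\ \lambda,\Gamma,-\nabla_q\calH),
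\end{equation}
the four boundary conditions, and \eqref{eq:stationary} at each stage. Here $\calH$ and its gradients are evaluated at $(Q_i^k,P_i^k,U_i^k)$ with $(\lambda,\psi)=(\Gamma_i^k,\chi_i^k)$.

\begin{theorem}[Commutation property]\label{th:commutation}
Let $f$, $g$, $C$, $\Phi$ be $C^1$, let $b_i\ne0$ for all $i$, and consider controls in the interior of $\calU$. For every $N\ge1$, the KKT points of Problem~\ref{prob:docp} correspond one-to-one to the solutions of the sG discretization of \eqref{eq:state}--\eqref{eq:pmp}. The unknowns common to both systems are equal, and the others are $\mu_k=\lambda_k$ and $\psi_{k+1}=\sum_j\beta^j\chi_j^k$.

In particular, under the Legendre condition, the KKT system with the controls expressed by the feedback, $U_i^k=\fb(Q_i^k,P_i^k,\Gamma_i^k,\chi_i^k)$, is the sG discretization of the state-adjoint boundary value problem.
\end{theorem}

\begin{proof}
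Feasibility is the sG discretization of \eqref{eq:state}. For $k<N$, the variable $q_k$ enters $\calL_d$ only through $(\mu_k-\lambda_k)\cdot q_k$, so stationarity in it means $\mu_k=\lambda_k$. For such multipliers put $\blam=(\lambda_0,\dots,\lambda_N;\Gamma)$. By \eqref{eq:D} and \eqref{eq:transpose}, up to the constant $\lambda_0\cdot q^0+\psi_0\cdot p^0$,
\begin{equation}\label{eq:key}
\calL_d=\sum_{k,i}hb_i\,\calH_i^k-\blam\cdot DQ+\bp\cdot D\chi+\Phi(q_N,p_N)-\lambda_N\cdot q_N-\psi_0\cdot p_0 .
\end{equation}
Stationarity in $U$ and $q_N$ means $\nabla_u\calH=0$ and $\lambda_N=\nabla_q\Phi$. Stationarity in $\bp$ and $Q$ means
\[
D\chi=(\psi_0,0,\dots,0,-\nabla_p\Phi;\,-W\nabla_p\calH),\qquad -D^\top\blam=-W\nabla_q\calH .
\]
This is \eqref{eq:matrix} under the substitution \eqref{eq:subst}, with $\psi_N=\nabla_p\Phi$. Each step is an equivalence, so Lemma~\ref{lem:matrix} gives the first assertion. The second follows by inserting $\fb$, which solves $\nabla_u\calH=0$, in both systems.
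\end{proof}

\begin{remark}
The second assertion is \cite[Theorem~5.2]{COT15}; there too the discrete controls are taken of the form $\fb(Q_i^k,P_i^k,\Gamma_i^k,\chi_i^k)$. The first assertion contains \cite[Proposition~5.1]{COT15}. The further hypotheses listed in that theorem (coercivity, uniqueness of the optimum, convergence of the scheme, positivity of the weights) are not needed for this algebraic statement.
\end{remark}

\begin{remark}[Other Galerkin integrators]\label{rem:galerkin}
On each step, replace the Lagrange polynomials by any finite family of $C^1$ functions, and take any quadrature with nonzero weights. Let $Z$ be the coefficients of $\calQ$, let $Q=SZ$ be its values at the quadrature points, and define $DZ$ by the right-hand side in \eqref{eq:D}. The associated Galerkin variational integrator is
\[
DZ=(q_0,0,\dots,0,-q_N;\,Wf),\qquad -D^\top\bp=S^\top Wg,
\]
since the second equation, paired with a variation $\delta Z$, is the discrete Lagrange-d'Alembert principle. In \eqref{eq:Ld}, the term of this equation becomes $Y\cdot(S^\top Wg+D^\top\bp)$. With $\chi=SY$, formula \eqref{eq:key} holds with $DZ$ and $DY$ in place of $DQ$ and $D\chi$. Its gradients in $\bp$ and $Z$ again give the same scheme for $(Y,\blam)$, so these integrators have the commutation property too. Polynomials of degree $s$ yield the Galerkin form of the spRK methods of collocation type \cite{MW01}.
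\end{remark}

\section{Convergence of the primal variables}\label{sec:conv}
In this section the scheme in Problem~\ref{prob:docp} is either \eqref{eq:sG} or the spRK scheme. Writing $x=(q,p)$, $X=(Q,P)$ and $G=(f,g)$, the latter reads
\begin{equation}\label{eq:spRK}
x_{k+1}=x_k+h\sum_jb_jG_j^k,\qquad Q_i^k=q_k+h\sum_jA_{ij}f_j^k,\qquad P_i^k=p_k+h\sum_j\bar A_{ij}g_j^k,
\end{equation}
with $A_{ij}=\int_0^{c_i}l^j$ and $\bar A_{ij}=b_j(1-A_{ji}/b_i)$.

Theorem~4.1 of \cite{COT15} asserts that discrete minimizers converge to the continuous one along a subsequence, strongly in the state and weakly in the control. It assumes a regular Lagrangian, a force affine in $u$, a cost that is smooth in the state and uniformly coercive in $u$, a unique optimum, positive weights and a convergent scheme. Its proof uses the weak lower semicontinuity of $J$, which coercivity does not provide. The following variant of Bolza's classical double-well example shows that the conclusion itself can fail.

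\begin{example}\label{ex:counter}
Take $n=m=1$, $\calU=\bbR$, $T=1$, $q^0=p^0=0$, $\Phi=0$ and
\[
L=\tfrac12\dot q^2,\qquad F=u,\qquad C=(u^2-1)^2+(p^2-2q)^2 .
\]
The control $u\equiv1$ gives $q=t^2/2$ and $J=0$. It is the only minimizer. Indeed, $J=0$ forces $|u|=1$ and $p^2=2q$, and differentiating gives $p(u-1)=0$ almost everywhere. Since $u=\dot p$ vanishes almost everywhere on $\{p=0\}$, that set is null, and $u=1$.

For $s=2$ and $(c_1,c_2)=(0,1)$ we have $b_1=b_2=\frac12$, and both schemes are the St\"ormer-Verlet method:
\[
P_1^k=P_2^k=p_k+\tfrac h2U_1^k,\qquad Q_1^k=q_k,\qquad Q_2^k=q_{k+1}=q_k+hP_1^k,\qquad p_{k+1}=P_1^k+\tfrac h2U_2^k .
\]
So all the hypotheses listed above hold. The controls $U_1^k=-U_2^k=(-1)^k$ give $P_i^k=(-1)^kh/2$ and $\{q_k,q_{k+1}\}=\{0,h^2/2\}$, hence $J_d=\frac5{16}h^4$. On the other hand, by $a^2+b^2\ge\frac12(a-b)^2$ and the Cauchy-Schwarz inequality, every feasible point satisfies
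\[
J_d\ge h\sum_k(q_{k+1}-q_k)^2\ge h^2\max_kq_k^2 .
\]
Discrete minimizers, which exist by coercivity, therefore satisfy $|q_k|\le h$. Their positions converge uniformly to $0$, and no subsequence converges to $t^2/2$.
\end{example}

We now give a corrected statement. If $b_i>0$, cut each step into consecutive intervals of lengths $hb_1,\dots,hb_s$, and let $(X_h,u_h)$ be the step function with values $(X_i^k,U_i^k)$ on them.

\begin{theorem}\label{th:conv}
Let the state space be $\bbR^{2n}$, and assume the following for some $\gamma>0$.
\begin{enumerate}
\renewcommand{\theenumi}{A\arabic{enumi}}
\item\label{A:lip} $G$ is Lipschitz on $\bbR^{2n}\times\calU$ and affine in $u$.
\item\label{A:cost} $C$ is convex in $u$, and $C-\gamma|u|^2$ and $\Phi$ are bounded below.
\item\label{A:unique} Problem~\ref{prob:ocp} has a unique minimizer $(\bar x,\bar u)$ among $L^2$ controls, and $\bar u$ is bounded.
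\item\label{A:conv} All $b_i>0$. For each smooth control $u$ and small $h$, the scheme with $U_i^k=u(t_k+c_ih)$ has a solution whose macro-nodes converge uniformly to the trajectory of $u$.
\item\label{A:mono} In the sG case, $(f(q,p)-f(q,p'))\cdot(p-p')\ge\gamma|p-p'|^2$ for all $q,p,p'$.
\end{enumerate}
Then the discrete problem has a minimizer for small $h$. For any choice of minimizers, $X_h\to\bar x$ uniformly and $u_h\rightharpoonup\bar u$ weakly in $L^2$ as $h\to0$.
\end{theorem}

\begin{proof}
We follow the compactness strategy of \cite{COT15}, and supply the stability estimate that it requires. The letter $K$ denotes constants independent of $h$ and of the feasible point.

\emph{One step.} Put $\varepsilon_k=h\max_i|G_i^k|$. We claim that every feasible point satisfies
\begin{equation}\label{eq:step}
x_{k+1}=x_k+h\sum_ib_iG_i^k,\qquad |X_i^k-x_k|\le K\varepsilon_k .
\end{equation}
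For \eqref{eq:spRK} this is immediate. For \eqref{eq:sG}, the polynomial $\dot\calQ$ is the Lagrange interpolant of the $f_i^k$, which gives both claims for the positions. Pairing $-D^\top\bp=Wg$ with the stage values of a function that is constant on the step and zero elsewhere gives the formula for $p_{k+1}$. Next pair it with those of $v(t)=\int_{t_{k+1}}^t(\dot\calQ-f(x_k))$, again extended by zero. This polynomial has degree at most $s-1$, and its only jump is $v(t_k^+)=-h\sum_ib_i(f_i^k-f(x_k))$. Hence
\[
\sum_ib_i(P_i^k-p_k)\cdot\big(f_i^k-f(x_k)\big)=-\sum_ib_i\,g_i^k\cdot v(t_k+c_ih).
\]
Let $d=\max_i|P_i^k-p_k|$. By \eqref{A:lip} and \eqref{A:mono}, the left side is at least $\gamma(\min_ib_i)d^2-Kd\varepsilon_k$, and $|v|\le Kh(d+\varepsilon_k)$. So $d^2\le K\varepsilon_k(d+\varepsilon_k)$, which proves \eqref{eq:step}.

\emph{Stability.} By \eqref{A:lip} and \eqref{eq:step}, $\varepsilon_k\le Kh(1+|x_k|+\varepsilon_k+\max_i|U_i^k|)$. For small $h$ it follows that
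\[
|x_{k+1}-x_k|\le\varepsilon_k\le Kh(1+|x_k|)+K\int_{t_k}^{t_{k+1}}|u_h|\,\dt .
\]
The discrete Gronwall lemma bounds $|x_k|$ by $K(1+\|u_h\|_{L^2})$, and the Cauchy-Schwarz inequality then gives the same bound for $h^{-1/2}\varepsilon_k$. By \eqref{eq:step}, the curve
\begin{equation}\label{eq:integral}
x_h(t):=x_0+\int_0^tG(X_h,u_h)
\end{equation}
passes through the macro-nodes. Therefore
\begin{equation}\label{eq:stab}
\|x_h\|_{H^1}+h^{-1/2}\|X_h-x_h\|_\infty\le K(1+\|u_h\|_{L^2}),\qquad J_d=\int_0^TC(X_h,u_h)\,\dt+\Phi(x_h(T)).
\end{equation}
Since $J_d\ge\gamma\|u_h\|_{L^2}^2-K$, the sublevel sets of $J_d$ in the feasible set are compact. The feasible set is nonempty by \eqref{A:conv}, so minimizers exist. Moreover, \eqref{A:conv} and \eqref{eq:stab} give $\limsup_{h\to0}\min J_d\le J(u)$ for every smooth control $u$. Extend $\bar u$ by a constant in $\calU$ and mollify it. The resulting controls take values in $\calU$ and converge to $\bar u$ boundedly almost everywhere, so their trajectories and their costs converge. Thus
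\begin{equation}\label{eq:limsup}
\limsup_{h\to0}\min J_d\le J(\bar u).
\end{equation}

\emph{Passage to the limit.} By \eqref{eq:stab} and \eqref{eq:limsup}, every sequence of minimizers with $h\to0$ has a subsequence along which $u_h\rightharpoonup\tilde u$ in $L^2$ and $x_h,X_h\to\tilde x$ uniformly. The control $\tilde u$ takes values in the closed convex set $\calU$. As $G$ is affine in $u$, we can pass to the limit in \eqref{eq:integral}, so $\tilde x$ is the trajectory of $\tilde u$. By convexity,
\[
C(X_h,u_h)\ge C(X_h,\tilde u)+\nabla_uC(X_h,\tilde u)\cdot(u_h-\tilde u).
\]
Integrate this over $\{|\tilde u|\le R\}$, where $C(X_h,\tilde u)$ and $\nabla_uC(X_h,\tilde u)$ converge uniformly, and use $C\ge-K$ on the complement. Letting $h\to0$ and then $R\to\infty$, we get $J(\tilde u)\le\liminf J_d\le J(\bar u)$. By \eqref{A:unique}, $(\tilde x,\tilde u)=(\bar x,\bar u)$, and so the whole family converges.
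\end{proof}

\begin{remark}
Example~\ref{ex:counter} satisfies all the hypotheses of Theorem~\ref{th:conv} except convexity, which therefore cannot simply be dropped. Hypothesis \eqref{A:mono} holds for $L=\frac12\dot q^\top M(q)\dot q-V(q)$ when $M$ is positive definite and bounded. We do not know whether it can be removed.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
The sG integrator commutes with dualization because its momentum operator is the negative transpose of its position operator. This structure comes from the variational principle, and it is shared by the Galerkin integrators of Remark~\ref{rem:galerkin}. Commutation is a statement about stationary points and does not by itself make minimizers converge: Theorem~\ref{th:commutation} applies to Example~\ref{ex:counter}, where the discrete optimal positions have the wrong limit. We have not treated constraints on the final state, the convergence of the costates, or variational integrators that are not of Galerkin type.

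\end{document}
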